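# Exact Policy Recovery beyond the Action-Gap Condition Can Require Quadratically Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact policy recovery in tabular offline reinforcement learning (RL). Rewards have only a bounded $(1+\gamma)$-th centered moment, and an adversary who sees the whole dataset corrupts an $\epsilon$-fraction of the data at each state, action and step. Chen et al. (2024) recover an optimal policy when the action gap exceeds a bias of order $H\sigma\epsilon^{\gamma/(1+\gamma)}+\epsilon H^2$. Their sample size per state-action pair is logarithmic in the number of states $S$.

An MDP can violate this condition and still keep its optimal actions under perturbations corresponding to a much higher corruption level $\rho$. We call such MDPs $\rho$-stable. For sufficiently small $\rho$ and large $H$ and $S$, we show that their minimax sample complexity has a phase transition at $\epsilon\asymp\rho/H$. Below it, logarithmically many samples per pair suffice. Between it and $\epsilon\asymp\rho$, a number linear in $S$ is necessary and sufficient, so uniformly collected data must have size quadratic in $S$. When also $H\epsilon/\rho\gtrsim\log(1/\epsilon)$, the number per pair is $S(H\epsilon/\rho)^2$ up to a factor $O(\log(1/\epsilon))$. The transition disappears if the adversary corrupts each step without seeing the others.

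## 1 Introduction

Offline RL learns a policy from a fixed dataset, which may contain both heavy-tailed noise and adversarial errors. Corruption leaves a bias in value estimates, but a small bias need not change the best action. Chen et al. (2024) make this precise. They show that pessimistic value iteration with trimmed means attains the optimal value, given enough data, if the action gap satisfies

$$\Delta^{\mathcal A}_{\min}\gtrsim H\sigma\epsilon^{\frac{\gamma}{1+\gamma}}+\epsilon H^2. \tag{1}$$

Their sample size per state-action pair grows only polylogarithmically with $S$. They leave open what condition is necessary, and how far the sample complexity can be improved.

Condition (1) charges for the bias of all $H$ steps. This can be wasteful: if two actions have nearly the same next-state distribution, later biases almost cancel in their comparison. A natural replacement is *stability*, which asks only that perturbing the MDP does not make a suboptimal action look optimal. We show that stability suffices with enough data, but that the replacement can multiply the required data by a factor nearly linear in $S$.

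The results use a factor $\Lambda\ge H$, which tends to $H$ as the stability radius $\rho$ tends to zero. They assume that $\rho$ is small (Assumption 3), that $S$ is large, and that all optimal policies are covered. Constants depend only on $\gamma$. Our contributions are:

1. **A lower bound for every learner.** If $\rho/\Lambda\lesssim\epsilon\lesssim\rho$, recovery on all $\rho$-stable MDPs needs $\Omega(\epsilon S)$ samples per pair. With $T=\Lambda\epsilon/\rho$, the bound becomes $\Omega(ST^2/\log(1/\epsilon))$ when $T\gtrsim\log(1/\epsilon)$. For constant $\rho/\epsilon$, the first bound holds on MDPs that miss (1) by only a constant factor.

2. **A nearly matching upper bound.** For $\epsilon\lesssim\rho$, a clipped value iteration that knows $\rho$ succeeds with $O(\rho^{-2}\log(SAH)+ST^2)$ samples per pair. The second term is unnecessary if $\epsilon\lesssim\rho/\Lambda$, or if the adversary treats the steps separately.

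In particular, suppose $\Lambda=O(H)$. The corruption level that (1) tolerates uniformly over stable MDPs can then be raised by a factor of order $H^{1/\gamma}$ while keeping the logarithmic dependence on $S$. It cannot be raised further.

## 2 Related Work

**Offline RL with gaps and corruption:** Pessimistic value iteration is due to Jin, Yang, and Wang (2021). Wang, Cui, and Du (2022) give upper and lower bounds for exact recovery from clean data. Measured per covered pair, neither grows polynomially in $S$. Zhang et al. (2022) prove that corruption forces a bias even with infinite data, using an adversary that need not see the sample. The closest work is Chen et al. (2024), whose model we use unchanged. Our lower bound concerns MDPs on which infinite data would give exact recovery.

**Adaptive and oblivious adversaries:** Blanc et al. (2022) initiated a general comparison of these models. Canonne et al. (2023) separate them for Gaussian mean testing. Blanc and Valiant (2025) prove equivalence up to polynomial factors in the sample size, and give a nearly quadratic separation for support-size estimation under deletions. In our separation both adversaries may be adaptive within a step. They differ in whether they can use information across steps.

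**Techniques:** Perturbing a uniform distribution in pairs is the construction of Paninski (2008). Jin et al. (2020) use near-uniform transitions to prove an $S^2A$ lower bound for reward-free exploration, where the learner must answer every reward function. Here there is one reward function, and the learner only has to find one bit. Our algorithm borrows truncation from Bubeck, Cesa-Bianchi, and Lugosi (2013), and the transfer of mass to the best next state from Jaksch, Ortner, and Auer (2010).

## 3 Preliminary

**MDP formulation:** An MDP has $S$ states, $A\ge2$ actions, horizon $H$ and an initial distribution. A *cell* is a triple $(h,s,a)$. It has a transition law $P_{h,s,a}$ and a reward law with mean $r_h(s,a)\in[0,1]$. We write $PV=\sum_{s'}P(s')V(s')$ and often use
$$|(P-P')V|\le \mathrm{TV}(P,P')\,(\max V-\min V).$$

**Optimal cells and action gap:** Let $Q^*_h,V^*_h$ be the optimal value functions. Policies are deterministic, and $\mathrm{SubOpt}(\pi)$ is the optimal expected return minus that of $\pi$. Let $\mathcal S_h$ contain the states that some optimal policy reaches at step $h$ with positive probability.

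A cell is *optimal* if $s\in\mathcal S_h$ and $Q_h^*(s,a)=V_h^*(s)$. For $h<H$, its successors lie in $\mathcal S_{h+1}$. The action gap $\Delta^{\mathcal A}_{\min}$ is the smallest positive value of $V_h^*(s)-Q_h^*(s,a)$ with $s\in\mathcal S_h$.

**Data:** At each step $h$, we draw $N$ state-action pairs independently from a distribution $\mu_h$, each with an independent reward and next state. The learner receives a corrupted version of these $H$ multisets. The next two assumptions and the general adversary are those of Chen et al. (2024).

**Assumption 1** (Heavy tails)**.** *For some $\gamma\in(0,1]$ and $\sigma>0$, every reward $X$ satisfies $\mathbb E|X-\mathbb EX|^{1+\gamma}\le\sigma^{1+\gamma}$.*

**Assumption 2** (Coverage)**.** *Every optimal cell has $\mu_h(s,a)\ge\mu_{\min}>0$. We put $n=N\mu_{\min}$.*

**Definition 1** (Adversaries)**.** *An $\epsilon$-adversary sees the entire clean dataset. In each cell it replaces at most an $\epsilon$-fraction of the rewards and at most an $\epsilon$-fraction of the next states. It is* stepwise *if its output at step $h$ depends only on the MDP, the clean data of step $h$, and independent randomness.*

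**Stability:** Put $\alpha=\gamma/(1+\gamma)$. Corruption at level $\rho$ can move a transition law by $\rho$ in total variation. It can hide a change of order $\sigma\rho^\alpha$ in a reward mean (Chen et al. 2024, Theorem 5). Accordingly, define

$$\beta=\sigma\rho^\alpha,\qquad G=H\beta+\rho H^2,\qquad \Lambda=G/\beta,\qquad T=\Lambda\epsilon/\rho.$$

Thus $G$ is the bias in (1) at level $\rho$, and $\Lambda$ compares it with the bias of a single reward.

**Definition 2** (Stable MDP)**.** *A $\rho$-perturbation assigns to each cell a real reward $r'$ and a transition law $P'$ with $|r'-r|\le\beta$ and $\mathrm{TV}(P',P)\le\rho$. Let $Q',V'$ be its optimal value functions. The MDP is $\rho$-stable if, for every $\rho$-perturbation, every $h$ and every $s\in\mathcal S_h$, all maximizers of $Q'_h(s,\cdot)$ maximize $Q^*_h(s,\cdot)$.*

**Proposition 1.** *Every $\rho$-perturbation satisfies $\|Q'_h-Q_h^*\|_\infty\le G$ for all $h$. In particular, $\Delta^{\mathcal A}_{\min}>2G$ implies $\rho$-stability.*

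*Proof.* Iterate the bound $\|Q'_h-Q^*_h\|_\infty\le\beta+\rho H+\|V'_{h+1}-V^*_{h+1}\|_\infty$. ∎

So (1) is, up to constants, a sufficient condition for stability. Below, $c$ and $C$ denote sufficiently small and sufficiently large positive constants. They depend only on $\gamma$ and may differ between statements.

**Assumption 3** (Small radius)**.** *$H\ge6$, $\rho\le\beta\le c$ and $\rho\Lambda\le c$.*

For fixed $H\ge6$, $\sigma$ and $\gamma$, this holds for all small $\rho$, and $\Lambda\to H$ as $\rho\to0$. It also holds for $\sigma=1$, $\rho=H^{-2}$ and large $H$, in which case $H\le\Lambda\le2H$.

## 4 Lower Bound for Exact Policy Recovery in Stable MDPs

In this section every $\mu_h$ is uniform on state-action pairs, so $n=N/(SA)$. The learner may be randomized and may know $\mu,\sigma,\gamma,\rho$ and $\epsilon$. Let $L=\log(20/\epsilon)$ and

$$\lambda_d=\begin{cases}\epsilon,& d<6L,\\ d^2/L,& d\ge6L.\end{cases}$$

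**Theorem 1** (Lower bound)**.** *Suppose Assumption 3 holds, $S\ge C$ and $0<\epsilon\le c\rho$. Let $d$ be an integer with $1\le d\le cT$, and suppose*
$$C\epsilon^{-1}\log(SAH)\le n\le cS\lambda_d.$$
*For every learner there are a $\rho$-stable MDP satisfying Assumption 1 and an $\epsilon$-adversary such that*
$$\Delta^{\mathcal A}_{\min}\ge c\,\beta T/d\qquad\text{and}\qquad \mathbb P\big(\mathrm{SubOpt}(\hat\pi)\ge\Delta^{\mathcal A}_{\min}\big)\ge1/3.$$

The parameter $d$ trades the size of the gap against the number of samples. The lower limit on $n$ lets the adversary respect its budget in all cells at once. For comparison, corruption well above $\rho$ cannot be overcome by more data.

**Proposition 2.** *Suppose Assumption 3 holds, $S\ge C$, $C\rho\le\epsilon\le1$ and $n\ge C\epsilon^{-1}\log(SAH)$. For every learner there are a $\rho$-stable MDP satisfying Assumption 1 and a stepwise $\epsilon$-adversary such that $\mathbb P(\mathrm{SubOpt}(\hat\pi)>0)\ge1/3$.*

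The idea is to give two actions almost identical next-state distributions. Perturbing later values then barely affects their true difference. With few samples, however, the empirical distributions are much further apart. The adversary looks at which successors were sampled and changes their apparent values so that the comparison carries no information.

### 4.1 The hard instances

Let $k=512$ and $q=(2k)^{1/\alpha}\rho$. Assumption 3 gives $q\le1$, $k\beta\le1/4$ and $4k\rho H\le1$.

A state with *parameter* $u\in[-1,1]$ behaves as follows under every action.

- Its reward is $X=\frac12+\frac{k\beta}{q}\xi$, where $\xi=\pm1$ with probabilities $q(1\pm u)/2$, and $\xi=0$ otherwise.
- It stays in place with probability $w(u)=1-k\rho(1-u)$, and otherwise moves to a state $\bot$.

The mean reward is $\frac12+k\beta u\in[\frac14,\frac34]$. Assumption 1 holds because
$$\|X-\mathbb EX\|_{1+\gamma}\le 2\,\frac{k\beta}{q}\,q^{1/(1+\gamma)}=2k\beta q^{-\alpha}=\sigma.$$
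Since $q\ge2k\rho$, changing the parameter from $u$ to $u'$ changes both the reward law and the transition law by

$$\mathrm{TV}\le q|u-u'|/2. \tag{2}$$

Let $K=\lfloor(S-1)/2\rfloor$. There are $2K$ *chain states* $(i,\pm)$ with $i\in[K]$. The remaining one or two states are *sinks*, and one of them is $\bot$. Fix $\tau\in[1/\Lambda,1)$, a sign $\theta\in\{\pm1\}$ and a vector $x\in[-1,1]^K$, and put $z_i=\operatorname{sign}(x_i)$. The MDP $\mathcal M_{\theta,x}$ starts at $\bot$ and is defined as follows.

- **Step 1.** All rewards are zero. From $\bot$, action 1 moves to $(i,\pm)$ with probability $(1\pm\tau z_i)/(2K)$. Every other action moves to a uniform chain state. All other states move to $\bot$.
- **Chain states at steps $h\ge2$.** State $(i,\pm)$ has parameter $\pm\theta x_i$.
- **Sinks at steps $h\geq2$.** At step 2, where they are unreachable, sinks have the same reward and transition laws as $(1,+)$. Afterwards they pay zero and move to $\bot$.

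Call $x$ *typical* if $K^{-1}\sum_i|x_i|\ge1/4$.

**Lemma 1.** *If $x$ is typical, then $\mathcal M_{\theta,x}$ is $\rho$-stable and $4\tau G\le\Delta^{\mathcal A}_{\min}\le512\tau G$. At the initial state, action 1 is the only optimal action if $\theta=1$, and the only suboptimal action if $\theta=-1$.*

*Proof.* At step 2, a state with parameter $u$ has value
$$v(u)=\Big(\frac12+k\beta u\Big)\sum_{j=0}^{H-2}w(u)^j.$$
Each power of $w(u)$ here lies in $[1/2,1]$. Differentiating and using $H\ge6$ gives
$$16G\le \frac{k\beta(H-1)}2+\frac{k\rho(H-1)(H-2)}{16}\le v'(u)\le512G.$$
For $a\ne1$, we have $Q^*_1(\bot,1)-Q^*_1(\bot,a)=\theta g$, where
$$g=\frac{\tau}{2K}\sum_{i}\big(v(|x_i|)-v(-|x_i|)\big)\in[4\tau G,\,512\tau G].$$
All actions tie at every other state and step. Hence $\Delta^{\mathcal A}_{\min}=g$, and stability only needs to be checked at the initial state.

Let $P_a$ be the initial transition law of action $a$, and take any $\rho$-perturbation. Then
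$$Q'_1(\bot,1)-Q'_1(\bot,a)-\theta g=(r'_1-r'_a)+(P'_1-P_1)V'_2-(P'_a-P_a)V'_2+(P_1-P_a)(V'_2-V^*_2).$$
Every entry of $V_2^*$ has the form $v(u)$. By Proposition 1, the range of $V'_2$ is therefore at most $1026G$. Also $\|P_1-P_a\|_1\le\tau$. The right side has absolute value at most
$$2\beta+2052\rho G+\tau G<4\tau G\le g,$$
where we used $\beta=G/\Lambda\le\tau G$ and $\rho\le c/\Lambda\le c\tau$. So the comparison keeps its sign. ∎

### 4.2 The attack

Under the hypotheses of Theorem 1, set
$$\tau=\frac{\epsilon}{qd}.$$
Then $d\tau<1$. Also $\tau\ge1/\Lambda$, because $d\le cT\le T\rho/q$.

Suppose the cell $(1,\bot,1)$ has $m$ samples, of which $m_{i,\pm}$ lead to $(i,\pm)$. These counts determine its data. Put $D_i=m_{i,+}-m_{i,-}$. We first describe an *ideal attack* that ignores the budget.

**Stage A.** For each $i$ with $D_i<-d$, exchange the counts $m_{i,+}$ and $m_{i,-}$. This changes $|D_i|$ next states.

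**Stage B.** Define
$$t_i=\begin{cases}\tanh(D_i\operatorname{artanh}\tau),&|D_i|\le d,\\0,&|D_i|>d,\end{cases}\qquad y_i=x_i-t_i(1-|x_i|)\in[-1,1].$$
Consider each cell with parameter $\pm\theta x_i$, including the sinks at step 2. Convert its rewards and next states into samples with parameter $\pm\theta y_i$, using an independent maximal coupling for each entry.

Concavity of $\tanh$ on $[0,\infty)$ gives $|y_i-x_i|\le|t_i|\le d\tau=\epsilon/q$. By (2), Stage B changes each entry with probability at most $\epsilon/2$.

**Lemma 2** (No information remains)**.** *Let $\theta$ be a uniform sign, and let $x$ be independent and uniform on $[-1,1]^K$. The output of the ideal attack is independent of $\theta$.*

*Proof.* Condition on all sampled state-action pairs, which are independent of $(\theta,x)$. The likelihood of the clean counts is proportional to
$$\prod_i\frac{(1+\tau z_i)^{m_{i,+}}(1-\tau z_i)^{m_{i,-}}}{m_{i,+}!\,m_{i,-}!}.$$
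After Stage A, each factor with $|D_i|>d$ is replaced by its sum over the two orders of the counts. That sum is the same for $z_i=1$ and $z_i=-1$. For every other factor, the ratio between these two cases is
$$\Big(\frac{1+\tau}{1-\tau}\Big)^{D_i}=\frac{1+t_i}{1-t_i}.$$

Each $t_i$ is a function of the corrupted counts. Given these counts and $\theta$, the $x_i$ are therefore independent, with densities $(1+t_i\operatorname{sign}u)/2$ on $[-1,1]$. The corresponding distribution function $F_i$ satisfies
$$2F_i(u)-1=u-t_i(1-|u|).$$
Thus $y_i=2F_i(x_i)-1$, and $y$ is conditionally uniform on $[-1,1]^K$. The same is true of $\theta y$.

The law of the counts does not involve $\theta$, so the pair consisting of the corrupted counts and $\theta y$ is independent of $\theta$. Given $\theta$, $x$ and the clean counts, the law of all remaining output data depends only on $\theta y$. ∎

**Lemma 3** (Budget)**.** *For every $(\theta,x)$, the ideal attack satisfies the budget of Definition 1 with probability at least $9/10$.*

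*Proof.* By Chernoff bounds, a given cell has between $n/2$ and $2n$ samples except with probability $2e^{-n/8}$. Given such a count, Stage B exceeds one of that cell's two budgets with probability at most $2e^{-\epsilon n/12}$. Over all cells, these failures have probability at most $4SAH e^{-\epsilon n/12}\le1/20$.

For Stage A, condition on any $m\le2n$. Put $\lambda=m/K$, so that $\lambda\le6c\lambda_d$. Write $D_i=\sum_{j=1}^m\zeta_{ij}$, where $\zeta_{ij}=\pm1$ if sample $j$ leads to $(i,\pm)$, and $\zeta_{ij}=0$ otherwise. Let $D'_i=D_i-\zeta_{i1}$. Since the samples are independent and identically distributed,
$$\mathbb E\big[|D_i|\,\mathbb I\{D_i<-d\}\big]=-m\,\mathbb E\big[\zeta_{i1}\mathbb I\{D_i<-d\}\big]\le m\,\mathbb P(\zeta_{i1}=-1)\,\mathbb P(D'_i\le-d).$$
Summing over $i$, the expected number of changes is at most $m\max_i\mathbb P(D'_i\le-d)$. We claim that this maximum is at most $\epsilon/20$.

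If $d<6L$, then $\mathbb P(D'_i\ne0)\le\lambda\le\epsilon/20$.

If $d\ge6L$, then $\lambda\le d^2/(16L)$. Hence $|\mathbb ED'_i|\le\lambda\tau\le d/2$, and $\operatorname{Var}(D'_i)\le\lambda$. The centered summands are bounded by 2, so Bernstein's inequality gives
$$\mathbb P(D'_i\le-d)\le\exp\Big(-\frac{d^2}{8\lambda+8d/3}\Big)\le e^{-L}=\frac\epsilon{20}.$$

By Markov's inequality, Stage A makes more than $\epsilon m$ changes with probability at most $1/20$. ∎

**Proof of Theorem 1.** The adversary performs the ideal attack if it is within budget, and otherwise does nothing. Draw $(\theta,x)$ as in Lemma 2. Regard the learner's initial action as a guess of $\theta$, with action 1 meaning $\theta=1$ and any other action meaning $\theta=-1$. Under the ideal attack, the guess is wrong with probability exactly $1/2$.

By Hoeffding's inequality, $x$ is typical except with probability $e^{-K/8}\le1/15$. Under the actual attack, the event that $x$ is typical and the guess is wrong therefore has probability at least
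$$\tfrac12-\tfrac1{10}-\tfrac1{15}=\tfrac13.$$
Some fixed $(\theta,x)$ with $x$ typical has error probability at least $1/3$. By Lemma 1, this MDP is $\rho$-stable, and a wrong guess loses $\Delta^{\mathcal A}_{\min}\ge4\tau G=4(\rho/q)\beta T/d$. ∎

**Proof of Proposition 2.** Take $\tau=1/\Lambda$, omit Stage A, and use $y=0$ in Stage B. The ideal output is independent of $\theta$. Each entry changes with probability at most $q/2\le\epsilon/2$. Leave a cell untouched if its budget would be exceeded, which makes the adversary stepwise. The first paragraph of the proof of Lemma 3 and the averaging argument above finish the proof. ∎

## 5 A Nearly Matching Upper Bound

We return to general data distributions satisfying Assumption 2. Let $\kappa=4^{1/\gamma}$ and $M=\kappa\beta/\rho$. Assumption 3 gives $M\ge1$.

> **Algorithm 1: Clipped value iteration**
>
> **Input:** the dataset, parameters $\sigma,\gamma,\rho,\epsilon$, and a threshold $n_0$.
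>
> Set $\hat V_{H+1}=0$. For $h=H,\dots,1$:
>
> 1. Discard each cell with fewer than $n_0/2$ samples, and set $\hat Q_h(s,a)=0$ there.
> 2. In each kept cell, with $m$ samples:
>    - Clip the rewards to $[-M,1+M]$. Let $\hat r$ be their average, projected onto $[0,1]$.
>    - Replace the $\lfloor\epsilon m\rfloor$ next states of smallest $\hat V_{h+1}$ by a maximizer of $\hat V_{h+1}$. Let $\hat P$ be the resulting empirical law.
>    - Set $\hat Q_h(s,a)=\hat r+\hat P\hat V_{h+1}$.
> 3. Set $\hat V_h(s)=\max_a\hat Q_h(s,a)$, and let $\hat\pi_h(s)$ be a maximizer.
>
> **Return:** $\hat\pi$.

**Theorem 2** (Upper bound)**.** *Suppose Assumptions 1–3 hold, the MDP is $\rho$-stable, and $\epsilon\le c\rho$. For $\delta\in(0,1)$, let $\ell=\log(6SAH/\delta)$ and*
$$n_0=\begin{cases}C\ell/\rho^2,&\text{if }T\le c\text{ or the adversary is stepwise},\\ C(\ell/\rho^2+ST^2),&\text{in general}.\end{cases}$$
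*If $n\ge n_0$, then Algorithm 1 returns $\hat\pi$ with $\mathrm{SubOpt}(\hat\pi)=0$ with probability at least $1-\delta$.*

The clipping level depends on $\rho$ instead of $\epsilon$. This creates a larger bias, which stability can absorb. In exchange, it reduces the part of the error that the adversary can correlate with the sample.

The proof uses the following observation.

**Lemma 4.** *Let $P,\bar P$ be laws on a finite set, let $U$ be a real function on it, and let $\rho\le 1$. Suppose $|P(U\le t)-\bar P(U\le t)|\le\rho$ for every $t$. Then some law $P'$ on the same set has $\mathrm{TV}(P',P)\le\rho$ and $P'U=\bar PU$.*

*Proof.* Take the mass $\rho$ of $P$ with the smallest values of $U$, and move it to a maximizer of $U$. For $t<\max U$, the new distribution function is $(P(U\le t)-\rho)_+\le\bar P(U\le t)$. The new mean is thus at least $\bar PU$. The opposite move gives a mean of at most $\bar PU$. Take a convex combination of the two laws. ∎

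**Proof of Theorem 2.**

*Step 1: a reference independent of the current step.* In a kept cell, let $\tilde r$ be the projected clipped mean of the clean rewards. Let $\tilde P$ be the empirical law of the clean next states. Then

$$|\hat r-\tilde r|\le3M\epsilon,\qquad \mathrm{TV}(\hat P,\tilde P)\le2\epsilon,\qquad \hat P\hat V_{h+1}\ge\tilde P\hat V_{h+1}. \tag{3}$$

The last inequality holds because the algorithm maximizes the average of $\hat V_{h+1}$ over all changes to at most $\lfloor\epsilon m\rfloor$ entries. Restoring the clean sample is one such change.

Define $\tilde V$ by value iteration with $(\tilde r,\tilde P)$ in kept cells and action value zero in discarded cells. All values lie in $[0,H]$, so (3) gives

$$\|\hat V_h-\tilde V_h\|_\infty\le H(3M\epsilon+2\epsilon H)\le3\kappa\beta T. \tag{4}$$

Set $U_h=\hat V_h$ if the adversary is stepwise, and $U_h=\tilde V_h$ otherwise. In both cases, given all sampled state-action pairs, $U_{h+1}$ is independent of the clean rewards and next states at step $h$.

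*Step 2: concentration.* Each optimal cell is kept except with probability $e^{-n/8}\le e^{-\ell}$. Now condition on the sampled state-action pairs. Fix a kept cell with $m$ samples, true mean $r$ and true transition law $P$. We need three bounds.

- **Rewards.** Clipping changes the mean by at most $\sigma^{1+\gamma}M^{-\gamma}=\beta/4$. By Hoeffding's inequality, the clean sampling error is at most $3M\sqrt{\ell/(2m)}\le\beta/8$, except with probability $2e^{-\ell}$. Since $3M\epsilon\le\beta/8$, we obtain $|\hat r-r|\le\beta/2$.

- **Reference values.** The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) says that an empirical distribution function of $m$ independent, identically distributed samples has uniform error above $t$ with probability at most $2e^{-2mt^2}$. So the distribution functions of $U_{h+1}$ under $\tilde P$ and $P$ differ by at most $\rho/2$, except with probability $2e^{-\ell}$.

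- **Transitions.** Cauchy–Schwarz gives $\mathbb E\,\mathrm{TV}(\tilde P,P)\le\frac12\sqrt{S/m}$. By the bounded differences inequality, $\mathrm{TV}(\tilde P,P)\le\frac12\sqrt{S/m}+\rho$, except with probability $e^{-2m\rho^2}\le e^{-\ell}$.

All these events hold together with probability at least $1-\delta$. We assume them from now on.

*Step 3: bracketing each update.* In a kept cell, take $\bar P\in\{\hat P,\tilde P\}$. Since $\rho/2+2\epsilon\le\rho$, Lemma 4 gives a law $P'$ within distance $\rho$ of $P$ with $P'U_{h+1}=\bar PU_{h+1}$. Consequently,
$$|(\bar P-P')\hat V_{h+1}|=|(\bar P-P')(\hat V_{h+1}-U_{h+1})|.$$
For a stepwise adversary this is zero. Otherwise, by (4) and Step 2, it is at most
$$6\kappa\beta T\min\Big\{1,\ \tfrac12\sqrt{S/m}+3\rho\Big\}.$$
This is at most $\beta/2$ when $T\le c$. It is also at most $\beta/2$ when $m\ge CST^2/2$, because $\rho T\le\rho\Lambda\le c$.

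Write $P^+$ for the law obtained from $\hat P$, and $P^-$ for the law obtained from $\tilde P$. For $P^-$, apply Lemma 4 on the support of $P$, so that $P^-$ is supported there. The reward bound and the last inequality in (3) now give

$$r-\beta+P^-\hat V_{h+1}\ \le\ \hat Q_h(s,a)\ \le\ r+\beta+P^+\hat V_{h+1}. \tag{5}$$

*Step 4: applying stability.* We build a $\rho$-perturbation backward in time such that $V'_h\ge\hat V_h$ everywhere, with equality on $\mathcal S_h$. At step $H+1$, both functions vanish everywhere. Suppose the later steps have been built, and define step $h$ as follows.

- In an optimal cell, the induction hypothesis gives $P^-V'_{h+1}=P^-\hat V_{h+1}$ and $P^+V'_{h+1}\ge P^+\hat V_{h+1}$. By (5), a convex combination of $(r-\beta,P^-)$ and $(r+\beta,P^+)$ gives $Q'_h(s,a)=\hat Q_h(s,a)$.
- In any other kept cell, choose $(r+\beta,P^+)$. Then $Q'_h(s,a)\ge\hat Q_h(s,a)$.
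- Leave discarded cells unperturbed. There $Q'_h(s,a)\ge0=\hat Q_h(s,a)$.

Thus $V'_h\ge\hat V_h$. Since $Q'_h$ does not depend on earlier steps, stability already applies to it. For $s\in\mathcal S_h$ and any suboptimal action $a$,
$$\hat Q_h(s,a)\le Q'_h(s,a)<V'_h(s).$$
Moreover, $V'_h(s)$ is attained at an optimal cell, where $Q'_h=\hat Q_h$. Hence $V'_h(s)=\hat V_h(s)$, and $\hat\pi_h(s)$ is an optimal action. This completes the induction.

The policy $\hat\pi$ therefore stays in the sets $\mathcal S_h$ and takes only optimal actions, so it has the optimal value. ∎

## 6 Comparison between Corruption Thresholds

Consider all $\rho$-stable MDPs and data distributions satisfying Assumptions 1 and 2, together with all $\epsilon$-adversaries. Let $n^*$ be the infimum of the $n_0$ for which one learner attains $\mathrm{SubOpt}=0$ on every such problem with probability at least $3/4$ whenever $n\ge n_0$.

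**Corollary 1** (Phase transition)**.** *Suppose Assumption 3 holds and $S$ is sufficiently large in terms of the other parameters. Then:*

| Corruption level | Samples per pair |
|---|---|
| $\epsilon\le c\rho/\Lambda$ | $n^*\le C\rho^{-2}\log(SAH)$ |
| $C\rho/\Lambda\le\epsilon\le c\rho$ | $c\epsilon S\le n^*\le CST^2$ |
| $C\rho\le\epsilon\le1$ | $n^*=\infty$ |

*In the middle range, $n^*\ge cST^2/\log(1/\epsilon)$ if also $T\ge C\log(1/\epsilon)$. Against stepwise adversaries, the bound in the first row holds for all $\epsilon\le c\rho$.*

*Proof.* The upper bounds follow from Theorem 2 with $\delta=1/4$. For the lower bounds in the middle range, apply Theorem 1 with $d=1$ and with the largest admissible $d$. Its interval for $n$ is nonempty when $S$ is large. The last row is Proposition 2. ∎

The middle range is nonempty once $H$ exceeds a constant. With uniform data $N=SAn$, so crossing $\epsilon\asymp\rho/\Lambda$ changes the required $N$ from at most order $S\log S$ to order $S^2$.

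The next corollary locates the lower bound relative to the action-gap condition.

**Corollary 2** (Missing (1) by a constant factor)**.** *Let $\rho=R\epsilon$ with $R\ge C$. Suppose Assumption 3 holds, $H\ge CR$, $S\ge C$, the data are uniform, and $C\epsilon^{-1}\log(SAH)\le n\le c\epsilon S$. Every learner fails with probability at least $1/3$ against some $\epsilon$-adversary, on some $\rho$-stable MDP that satisfies Assumption 1 and has*
$$\Delta^{\mathcal A}_{\min}\ge c\Big(R^{-\frac1{1+\gamma}}H\sigma\epsilon^{\frac\gamma{1+\gamma}}+\epsilon H^2\Big).$$

*Proof.* Here $T\ge H/R\ge C$, so Theorem 1 applies with $d=1$. The expression in parentheses equals $G/R=\beta T$. ∎

Thus, at sample sizes polylogarithmic in $S$ per pair, neither term of (1) can be reduced in order. This remains true when the learner is promised stability at any fixed multiple of the corruption level.

There is room for improvement when $\rho/\epsilon$ grows with $H$. Lemma 1 with $\tau=1/\Lambda$ gives $\rho$-stable MDPs with gap at most $512\beta$. Condition (1) can therefore cover the whole stable class only if
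$$\epsilon=O\big(\rho H^{-1-1/\gamma}\big).$$
When $\Lambda=O(H)$, Algorithm 1 keeps the logarithmic dependence on $S$ up to $\epsilon\asymp\rho/H$. By Corollary 1, no learner keeps it beyond that order.

## 7 Conclusion

For small stability radii, we determined up to constants the corruption level at which the minimax cost of exact recovery changes from at most logarithmic to linear in $S$ per state-action pair. The change comes from the adversary's ability to corrupt later steps after seeing earlier ones. A condition for recovery from infinite data can therefore be much weaker than a condition for recovery at the sample sizes of Chen et al. (2024).

Our bounds on the coefficient of $S$ differ by a factor $\log(1/\epsilon)$, and by more in the window $1\lesssim T\lesssim\log(1/\epsilon)$. We have not shown that the term $\rho^{-2}\log(SAH)$ is optimal, and Algorithm 1 uses the value of $\rho$. Closing these gaps and adapting to an unknown radius remain open.

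## References

Blanc, G.; Lange, J.; Malik, A.; and Tan, L.-Y. 2022. On the power of adaptivity in statistical adversaries. In *COLT*.

Blanc, G.; and Valiant, G. 2025. Adaptive and oblivious statistical adversaries are equivalent. In *STOC*. arXiv:2410.13548.

Bubeck, S.; Cesa-Bianchi, N.; and Lugosi, G. 2013. Bandits with heavy tail. *IEEE Transactions on Information Theory*, 59(11): 7711–7717.

Canonne, C. L.; Hopkins, S. B.; Li, J.; Liu, A.; and Narayanan, S. 2023. The full landscape of robust mean testing: Sharp separations between oblivious and adaptive contamination. In *FOCS*.

Chen, Y.; Zhang, X.; Xie, Q.; and Zhu, X. 2024. Exact policy recovery in offline RL with both heavy-tailed rewards and data corruption. In *AAAI*.

Jaksch, T.; Ortner, R.; and Auer, P. 2010. Near-optimal regret bounds for reinforcement learning. *Journal of Machine Learning Research*, 11: 1563–1600.

Jin, C.; Krishnamurthy, A.; Simchowitz, M.; and Yu, T. 2020. Reward-free exploration for reinforcement learning. In *ICML*.

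Jin, Y.; Yang, Z.; and Wang, Z. 2021. Is pessimism provably efficient for offline RL? In *ICML*.

Massart, P. 1990. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *The Annals of Probability*, 18(3): 1269–1283.

Paninski, L. 2008. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 54(10): 4750–4755.

Wang, X.; Cui, Q.; and Du, S. S. 2022. On gap-dependent bounds for offline reinforcement learning. In *NeurIPS*.

Zhang, X.; Chen, Y.; Zhu, X.; and Sun, W. 2022. Corruption-robust offline reinforcement learning. In *AISTATS*.
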